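# Optimal Local Convergence of Approximate Riemannian Conjugate Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate Riemannian conjugate gradient (RCG) algorithm for variational Bayes is known to square its error every $N$ steps, where $N$ is the number of variational parameters. We show that $d$ steps suffice, where $d$ is the number of distinct eigenvalues of the Hessian relative to the Fisher metric. The constants do not depend on $N$, and the result extends to approximately clustered eigenvalues and to non-isolated minima. We also prove matching lower bounds. With a parameter-free restart rule, RCG reaches accuracy $\varepsilon$ in $d\log_2\log_2(1/\varepsilon)+O(1)$ steps. No method that stays in the span of its gradients can improve this dimension-free count by more than an additive constant. For an arbitrary spectrum, the same algorithm is asymptotically optimal up to an absolute factor. In conditionally conjugate latent variable models, $d$ is bounded independently of the number of observations.

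**Keywords:** variational inference, Riemannian conjugate gradient, quadratic convergence, restarts, lower complexity bounds

## 1. Introduction

Fixed-form variational Bayes (VB) turns inference into the minimisation of a free energy, often over thousands of parameters. Honkela et al. (2010) proposed solving this problem with a conjugate gradient algorithm that uses the Fisher metric of the approximation but omits geodesics and parallel transport. Their Theorem 1 states that these omissions preserve the classical estimate

$$\|\xi_{i+N}-\alpha\|\le C\|\xi_i-\alpha\|^2 \tag{1}$$

near a non-degenerate minimum $\alpha$ in dimension $N$. As in their proof, $\xi_i$ is a point at which the search direction is reset. Without resets, convergence may be only linear (Crowder and Wolfe, 1972; Powell, 1976).

Estimate (1) goes back to Cohen (1972). It has been extended to inexact line searches (Lenard, 1976; Baptist and Stoer, 1977) and to manifolds (Smith, 1993; Edelman et al., 1998). Nocedal (1992) surveys refinements of its right-hand side, which still use $N$ steps. More recent analyses concern global convergence (H. Sato, 2022; Klug et al., 2026) or worst-case linear rates (Das Gupta et al., 2023). In VB, however, $N$ grows with the data set, and a run may end long before (1) applies.

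In this paper we replace the dimension by the spectrum of the Hessian relative to the metric. We first prove (1) with the number $d$ of distinct eigenvalues in place of $N$. With restarts every $d$ steps, the order over $N$ steps is then at least $2^{\lfloor N/d\rfloor}$ instead of $2$. We then determine the local complexity for every spectrum, and show that RCG attains it without knowing the spectrum. Finally, we remove the assumption that the minimum is non-degenerate.

Termination in $d$ steps on quadratics is classical, and Bertsekas (1974) used short restart cycles to exploit low-rank structure. Bello-Cruz (2026) proved superlinear convergence of a different method when $d\le2$. The appearance of $d$ is therefore natural. To our knowledge, the dimension-free nonlinear estimates and the lower bounds that match them are new.

The proofs build on two existing ideas. The first is that a perturbed Lanczos recurrence is an exact recurrence in a larger space (Greenbaum, 1989; Paige, 2010), in the dilation form of Chen (2026). The second is that a hard objective should reveal one coordinate at a time (Nemirovsky and Yudin, 1983; Carmon et al., 2020). Arjevani et al. (2019) used such an objective to obtain a $\log\log(1/\varepsilon)$ lower bound for second-order methods.

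Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 contain two case studies, and Section 6 discusses the scope of the results. The proofs are given in the appendices.

## 2. Background

We recall the algorithm and then define the quantities that govern its speed. Logarithms are to base 2, except in the free energy.

### 2.1 The Approximate Riemannian Conjugate Gradient Algorithm

Let $\mathcal F$ be the objective and $G(\xi)$ a symmetric positive definite metric on $\mathbb R^N$. Write

$$g_k=\nabla\mathcal F(\xi_k),\qquad G_k=G(\xi_k),\qquad \tilde g_k=G_k^{-1}g_k,\qquad \gamma_k=(g_k^T\tilde g_k)^{1/2}.$$

Thus $\gamma_k$ is the Riemannian norm of the Riemannian gradient. The RCG iteration of Honkela et al. (2010) is

$$p_k=-\tilde g_k+\beta_kp_{k-1},\qquad \beta_k=\frac{g_k^T(\tilde g_k-\tilde g_{k-1})}{\gamma_{k-1}^2},\qquad \xi_{k+1}=\xi_k+t_kp_k. \tag{2}$$

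The line search is exact: $t_k$ is the first positive zero of $t\mapsto p_k^T\nabla\mathcal F(\xi_k+tp_k)$. A *restart* sets $\beta_k=0$, and a *cycle* consists of the steps from one restart to the next. Every run begins with a restart, and it stops if $g_k=0$.

### 2.2 The Problem Class

Let $\alpha$ be a critical point. The iteration is invariant under linear changes of coordinates, so we take $G(\alpha)=I$. Then $\|\cdot\|$ is the Fisher norm at $\alpha$. The eigenvalues of $H=\nabla^2\mathcal F(\alpha)$ are those of $G(\alpha)^{-1}\nabla^2\mathcal F(\alpha)$ in the original coordinates.

Fix $K\ge2$ and a non-empty compact set $S\subset[1/K,K]$. A problem belongs to $\mathcal C(S,K)$ if all eigenvalues of $H$ lie in $S$, the objective is $C^2$ on the ball $\|\xi-\alpha\|\le1/K$, and on that ball

$$\|\nabla^2\mathcal F(\xi)-H\|\le K\|\xi-\alpha\|,\qquad \|G(\xi)^{-1}-I\|\le K\|\xi-\alpha\|. \tag{3}$$

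The class contains problems of every dimension. Each problem covered by the theorem of Honkela et al. (2010) belongs to such a class. We write

$$e_k=\|\xi_k-\alpha\|,\qquad T(\varepsilon)=\min\{k:e_k\le\varepsilon\}.$$

### 2.3 Polynomials on the Spectrum

For a compact set $\Omega\subset\mathbb R$, let

$$E_m(\Omega)=\min\Big\{\max_{\lambda\in\Omega}|\phi(\lambda)|:\ \phi\text{ a real polynomial},\ \deg\phi\le m,\ \phi(0)=1\Big\}.$$

Taking powers of a minimiser gives $E_{sm}\le E_m^s$. If $S$ has exactly $d$ points, then $E_d(S)=0<E_{d-1}(S)$.

Nonlinearity blurs the spectrum, so we also use $S_w=S+[-w,w]$. For $0<\delta\le1/(2K)$, define

$$n(\delta)=\min\{m:E_m(S_\delta)\le\delta\}.$$

The polynomials $(1-\lambda/(2K))^m$ bound $n(\delta)$ in terms of $K$ and $\delta$. Squaring gives $n(\delta^2)\le2n(\delta)$. Finally, put $\delta_j=2^{-2^j}$ for $j\ge0$, and for $a\le1/(2K)$ let

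$$\Phi(a,\varepsilon)=\sum_{j:\ \varepsilon\le\delta_j\le a}n(\delta_j).$$

## 3. Optimal Local Convergence of RCG

In each theorem, $c$ is a sufficiently large absolute constant. It does not depend on $N$, $S$, $K$ or the number of steps.

### 3.1 Convergence within a Cycle

**Theorem 1** *Let $\Lambda=K^c$. For a problem in $\mathcal C(S,K)$, let $\xi_0,\dots,\xi_m$ be the iterates in the first $m\ge1$ steps of a cycle, with $e_0\le1/\Lambda$. Then*

$$e_m\le\Lambda E_m(S)\,e_0+\Lambda^me_0^2, \tag{4}$$

*and, for every $w>0$,*

$$e_m\le\Lambda E_m(S_w)\,e_0+\Lambda e_0^2/w. \tag{5}$$

*In particular, if $H$ has $d$ distinct eigenvalues, then*

$$\|\xi_m-\alpha\|\le\Lambda^d\|\xi_0-\alpha\|^2\qquad\text{for all }m\ge d. \tag{6}$$

*All three estimates also hold with $\gamma_m,\gamma_0$ in place of $e_m,e_0$.*

Estimate (6) contains (1), and it applies to every restart period of at least $d$. Estimate (5) has no factor that grows with $m$, so it remains useful when $d$ is large.

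### 3.2 A Parameter-Free Restart Rule

Suppose that a cycle begins with Riemannian gradient norm $\gamma<1$, and number its steps from zero. We restart at the first $m\ge1$ for which

$$\gamma_m\le\min\Big\{\gamma^{\sqrt2},\ 2^{\,m\sqrt{\log(1/\gamma)}}\,\gamma^2\Big\}. \tag{7}$$

The gradient norms in this test are already computed in (2).

**Theorem 2** *For a problem in $\mathcal C(S,K)$, let $e_0\le e\le K^{-c}$ and $0<\varepsilon<e$. RCG with the restart rule (7) satisfies*

$$T(\varepsilon)\le8\,\Phi(e^{1/5},\varepsilon)+c\log K. \tag{8}$$

*If $S$ has $d$ points, it also satisfies*

$$T(\varepsilon)\le d\log\log(1/\varepsilon)+C(d,K). \tag{9}$$

### 3.3 Lower Bounds

A *span method* is any method whose iterates satisfy

$$\xi_k\in\xi_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}.$$

It may know $S$ and $K$, use unlimited memory, and minimise exactly over lines or subspaces. When $G\equiv I$, this includes RCG with any restart rule, momentum methods, and BFGS or L-BFGS with a scalar initial matrix.

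**Theorem 3** *Let $0<\varepsilon<e\le K^{-c}$. There are a problem in $\mathcal C(S,K)$ with $G\equiv I$ and a starting point with $e_0\le e$ for which every span method has*

$$T(\varepsilon)\ge\tfrac19\,\Phi(e^3,\varepsilon). \tag{10}$$

*If $S$ has $d$ points, there are also such a problem and starting point for which every span method has*

$$T(\varepsilon)\ge d\log\log(1/\varepsilon)-C(S,K,e). \tag{11}$$

*In both cases $\mathcal F$ is $C^\infty$, and its Hessian is $1$-Lipschitz with eigenvalues in $[1/(2K),2K]$ on the whole space.*

By (11), no dimension-free version of (6) can have fewer than $d$ steps or an exponent above $2$.

The sums in (8) and (10) differ in at most four terms, and both diverge as $\varepsilon\to0$. Hence, for every $S$, the worst-case step count of RCG is asymptotically at most $72$ times that of the best span method.

### 3.4 Non-Isolated Minima

Continuous symmetries of a model can make $H$ singular. Under the Polyak–Łojasiewicz inequality, the zero eigenvalue costs no additional steps.

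**Theorem 4** *Assume (3), let the eigenvalues of $H$ lie in $S\cup\{0\}$, and suppose that*

$$0\le\mathcal F(\xi)-\mathcal F(\alpha)\le K\|\nabla\mathcal F(\xi)\|^2\qquad\text{for }\|\xi-\alpha\|\le1/K. \tag{12}$$

*Then Theorems 1 and 2 hold for every run that converges to $\alpha$ and stays within distance $K^{-c}$ of it. In (6), $d$ counts only the distinct non-zero eigenvalues.*

Every run converging to $\alpha$ eventually meets the distance condition. Rebjock and Boumal (2023) proved superlinear convergence under the Polyak–Łojasiewicz inequality for a trust-region method that uses Hessian products.

## 4. Case Study: Mixture of Gaussians

Consider first a general approximation $q(Z|\zeta)q(\theta|\omega)$. Here $\zeta$ is the natural parameter of a minimal exponential family for the latent variables, and $\omega\in\mathbb R^M$ describes the model parameters. Suppose that the latent variables are conditionally conjugate. This means that, for each $\omega$, the free-form optimum for $q(Z)$ is a member $q(Z|\zeta^*(\omega))$ of the family. No conjugacy is required for $\theta$.

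**Corollary 5** *At a non-degenerate minimum of such a free energy, with the Fisher metric, $d\le2M+1$. If $M'$ of the parameters in $\omega$ are eliminated by exact minimisation and the Fisher metric of the remaining parameters is used, then $d\le2M-M'+1$.*

**Proof** We work in the original coordinates. The free energy has the form

$$\mathcal F(\zeta,\omega)=D_{\rm KL}\big(q(Z|\zeta)\,\|\,q(Z|\zeta^*(\omega))\big)+\mathcal F_0(\omega).$$

Its gradient in $\zeta$ is $G_{\zeta\zeta}(\zeta-\zeta^*(\omega))$. At the minimum we therefore have $\zeta=\zeta^*(\omega)$, and the $\zeta\zeta$ block of $\nabla^2\mathcal F-G$ vanishes. This matrix has rank at most $2M$, so at most $2M$ eigenvalues of $G^{-1}\nabla^2\mathcal F$ differ from $1$.

Deleting the $M'$ eliminated rows and columns leaves rank at most $2(M-M')$. Passing to the Schur complement of the Hessian adds rank at most $M'$. ∎

The same gradient identity underlies the natural gradient interpretation of VB EM (M. Sato, 2001; Hensman et al., 2012).

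Honkela et al. (2010) fit a mixture of eight two-dimensional Gaussians to 1000 observations. RCG acts on 7000 responsibility parameters and 16 mean parameters, and there are 48 further variational parameters. If those 48 are eliminated exactly, Corollary 5 gives $d\le81$. The error is then squared every 81 steps, whereas (1) requires 7016.

Their experiment restarts every $\sqrt N\approx84$ steps. This period is far too short for (1), but it is covered by (6). The bound of 81 steps holds for any number of observations, although $K$ may depend on the data.

## 5. Case Study: Accumulating Eigenvalues

The results also apply when all $N$ eigenvalues are distinct. Take $S=\{1\}\cup\{\lambda_i:i\ge1\}$ with $\lambda_i=1+2^{-i}$.

The polynomial $\phi(\lambda)=\prod_{i\le k}(1-\lambda/\lambda_i)$ satisfies $|\phi|\le2^{-k^2/2}$ on $S$ and $|\phi'|\le k$ on $[1/2,2]$. With $k=\lceil\sqrt{2\log(1/\delta)}\rceil$, this gives $|\phi|\le(k+1)\delta$ on $S_\delta$. Using $\phi^2$, we obtain $n(\delta)\le2k$ for small $\delta$.

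Conversely, Lagrange interpolation at $\lambda_1,\dots,\lambda_{m+1}$ gives $E_m(S)\ge2^{-m(m+2)}/(m+1)$. Thus $n(\delta)$ has order $\sqrt{\log(1/\delta)}$.

Theorems 2 and 3 now show that the worst-case step count of RCG over all dimensions is $\Theta(\sqrt{\log(1/\varepsilon)})$, and that no span method has a smaller order.

## 6. Discussion

The local speed of RCG is governed by the spectrum of the Hessian relative to the metric. This gives a precise reason for using the Fisher metric in VB. On the conditionally conjugate variables it agrees with the Hessian at the optimum, so almost all eigenvalues equal one.

The results are local. Like the theorem they strengthen, they concern a fixed objective, exact line searches and exact arithmetic. We have not optimised $c$ or the factor $72$.

The lower bounds use a dimension that grows with the required number of steps. They do not prevent a quasi-Newton method from eventually being faster in a fixed dimension. Likewise, for one fixed problem with $d=N$, the limiting order in (6) is the classical one. The gain in that case comes from (5) and (8), which apply before step $N$.

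## Appendix A. Convergence of the RCG Algorithm

We write $x\lesssim y$ if $x\le K^{c'}y$ for an absolute constant $c'$, and $x\asymp y$ if also $y\lesssim x$. In the appendices, $O(y)$ denotes a quantity of norm $\lesssim y$. Since $K\ge2$, numerical factors are absorbed in this notation. We assume throughout that $e_0\le K^{-c}$ with $c$ large, and we put $r_k=\|g_k\|$.

### A.1 Size of the Search Directions

On the ball $\|\xi-\alpha\|\le1/(2K^2)$, the Hessian has eigenvalues in $[1/(2K),2K]$. Consequently

$$\mathcal F(\xi)-\mathcal F(\alpha)\asymp\|\xi-\alpha\|^2\asymp\|\nabla\mathcal F(\xi)\|^2$$

there. Points of this ball with $\mathcal F\le\mathcal F(\xi_0)$ lie within $2Ke_0$ of $\alpha$.

The line search gives $g_k^Tp_{k-1}=0$, so $p_k^Tg_k=-\gamma_k^2<0$. By induction, each search ends before its ray leaves the ball, and $\mathcal F$ decreases along the step. On all step segments, the left-hand sides of (3) are therefore at most

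$$\eta=2K^2e_0\lesssim r_0.$$

Let $H_k$ be the mean of the Hessian over the $k$th segment. Then

$$g_{k+1}-g_k=t_kH_kp_k,\qquad t_k=\frac{\gamma_k^2}{p_k^TH_kp_k},\qquad\|H_k-H\|\le\eta. \tag{13}$$

The first lemma adapts an argument of Polak and Ribière (1969) to a varying metric.

**Lemma 6** *For any pattern of restarts, as long as the gradients are non-zero,*

$$e_k\asymp\gamma_k\asymp r_k\asymp\|p_k\|,\qquad t_k\asymp1,\qquad|\beta_k|\lesssim r_k/r_{k-1}.$$

*There is $\sigma\in(0,1)$ with $\sigma\gtrsim1$ such that $r_k\lesssim(1-\sigma)^{k-j}r_j$ for $j\le k$. In particular,*

$$\sum_{j\le k}\frac1{r_j}\lesssim\frac1{r_k}. \tag{14}$$

**Proof** We may assume $\eta\le1/8$. Then $r_k^2/2\le\gamma_k^2\le2r_k^2$, and $\|p_k\|\ge\gamma_k^2/r_k\ge r_k/2$. Equation (13) gives $\|g_{k+1}-g_k\|\le4K^2\gamma_k^2/\|p_k\|$, so

$$\|\tilde g_{k+1}-\tilde g_k\|\le8K^2\gamma_k^2/\|p_k\|+2\eta r_k.$$

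Substitution in (2) yields

$$\frac{\|p_{k+1}\|}{r_{k+1}}\le2+\frac{|\beta_{k+1}|\,\|p_k\|}{r_{k+1}}\le2+8K^2+4\eta\frac{\|p_k\|}{r_k}. \tag{15}$$

By induction, $\|p_k\|\le20K^2r_k$. The bounds on $\beta_k$ and $t_k$ now follow from (15) and (13).

Finally, the curvature bound along the segment gives

$$\mathcal F(\xi_k)-\mathcal F(\xi_{k+1})\ge\frac{t_k^2\|p_k\|^2}{4K}\gtrsim r_k^2\asymp\mathcal F(\xi_k)-\mathcal F(\alpha).$$

This proves the geometric decay. Summing a geometric series gives (14). ∎

### A.2 A Perturbed Three-Term Recurrence

Consider the first $m$ steps of a cycle. If $r_m=0$, Theorem 1 is trivial, so assume $r_m>0$. Define

$$u_k=\frac{g_k}{r_k},\qquad a_k=\frac1{t_k}+\frac{r_k^2}{t_{k-1}r_{k-1}^2},\qquad b_k=-\frac{r_{k+1}}{t_kr_k}.$$

Here and below, terms containing the index $-1$ are omitted. For $k<m$ we have $0<a_k\lesssim1$ and $b_k<0$, and direct substitution gives

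$$\frac{b_{k-1}}{r_{k-1}}+\frac{a_k}{r_k}+\frac{b_k}{r_{k+1}}=0. \tag{16}$$

We measure the departure from a Lanczos recurrence by

$$f_k=Hu_k-b_{k-1}u_{k-1}-a_ku_k-b_ku_{k+1},$$

$$\tau_k=\|f_k\|+|b_{k-1}u_{k-1}^Tu_k|+|b_ku_k^Tu_{k+1}|.$$

**Lemma 7** *For $0\le k<m$, we have $\tau_k\lesssim r_0^2/r_k$.*

**Proof** For $k\ge1$, the definition of $\beta_k$ gives

$$\begin{aligned}
t_{k-1}p_k^TH_{k-1}p_{k-1}&=p_k^T(g_k-g_{k-1})\\
&=-\gamma_k^2+\tilde g_k^Tg_{k-1}+\beta_k\gamma_{k-1}^2\\
&=g_k^T(G_k^{-1}-G_{k-1}^{-1})g_{k-1}.
\end{aligned}$$

By Lemma 6 and $\|H_k-H_{k-1}\|\le2\eta$, it follows that $p_k^TH_kp_{k-1}=O(\eta r_kr_{k-1})$. Since $g_{k+1}^Tp_k=g_k^Tp_{k-1}=0$,

$$g_{k+1}^T\tilde g_k=\beta_k(g_{k+1}-g_k)^Tp_{k-1}=\beta_kt_k\,p_k^TH_kp_{k-1}=O(\eta r_k^2). \tag{17}$$

For $k=0$, the left-hand side is zero.

As $\tilde g_k=g_k+O(\eta r_k)$ and $r_{k+1}\lesssim r_k$, Equation (17) has two consequences:

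$$b_ku_k^Tu_{k+1}=-\frac{g_k^Tg_{k+1}}{t_kr_k^2}=O(\eta),\qquad
\beta_k=\frac{\gamma_k^2-g_k^T\tilde g_{k-1}}{\gamma_{k-1}^2}=\frac{r_k^2}{r_{k-1}^2}+O(\eta).$$

Next apply $H$ to $\tilde g_k=-p_k+\beta_kp_{k-1}$ and use (13):

$$Hg_k=\frac{g_k-g_{k+1}}{t_k}+\beta_k\frac{g_k-g_{k-1}}{t_{k-1}}+O(\eta r_k).$$

Replacing $\beta_k$ by $r_k^2/r_{k-1}^2$ adds an error $O(\eta r_{k-1})$. Dividing by $r_k$ therefore gives $f_k=O(\eta r_0/r_k)$. The claim follows from $\eta\lesssim r_0$ and $r_k\lesssim r_0$. ∎

The perturbation may grow as the gradient shrinks. Such growth is also tolerated by inexact linear Krylov methods (Simoncini and Szyld, 2003).

### A.3 Restoring Orthogonality

The vectors $u_k$ need not be close to orthogonal. Chen (2026) lifts such vectors to orthonormal vectors in a direct sum of copies of $\mathbb R^N$. We need a separate error bound for each vector, and give a direct proof of that form of the construction.

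**Lemma 8** *Let $\hat H$ be the direct sum of $m+1$ copies of $H$. There are orthonormal vectors $v_0,\dots,v_m$ such that, for $0\le k<m$,*

$$h_k:=\hat Hv_k-b_{k-1}v_{k-1}-a_kv_k-b_kv_{k+1}\qquad\text{satisfies}\qquad\|h_k\|\le4\sum_{j\le k}\tau_j.$$

**Proof** Identify the direct sum with the polynomials in $z$ of degree at most $m$ with coefficients in $\mathbb R^N$. The inner product of $v$ and $v'$ is the mean of $v(z)^*v'(z)$ over $|z|=1$, and $\hat H$ acts as multiplication by $H$. Put

$$P_k=u_ku_k^T,\qquad U_k=I+(z-1)P_k,\qquad B_k=U_0\cdots U_{k-1},\qquad v_k=B_ku_k,$$

with $B_0=I$. On the unit circle each $U_k$ is unitary, so $\|v_k\|=1$. For $j<k$,

$$v_j(z)^*v_k(z)=z\,u_j^TU_{j+1}\cdots U_{k-1}u_k.$$

This polynomial has no constant term, so its mean is zero. Thus the $v_k$ are orthonormal.

Now fix $|z|=1$. Set $D_0=0$ and

$$D_k=b_{k-1}\big[(z-1)u_ku_{k-1}^T+(\bar z-1)u_{k-1}u_k^T\big],\qquad y_k=\bar zb_{k-1}u_{k-1}+b_ku_{k+1}.$$

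Then

$$(H+D_k)u_k=a_ku_k+y_k+f_k+(z-1)b_{k-1}(u_{k-1}^Tu_k)u_k. \tag{18}$$

Hence $(I-P_k)(H+D_k)u_k$ differs from $y_k$ by at most $\|f_k\|+\|P_ky_k\|\le\tau_k$. For any Hermitian $X$,

$$U_k^*XU_k=X+(z-1)(I-P_k)XP_k+(\bar z-1)P_kX(I-P_k).$$

We also have

$$(z-1)y_ku_k^T+(\bar z-1)u_ky_k^*=D_{k+1}-D_k.$$

Taking $X=H+D_k$ gives $\|U_k^*(H+D_k)U_k-H-D_{k+1}\|\le4\tau_k$. Unitary conjugation preserves norms, so induction yields

$$\|B_k^*HB_k-H-D_k\|\le4\sum_{j<k}\tau_j. \tag{19}$$

Finally, write $Hv_k=B_k(B_k^*HB_k)u_k$ and note that

$$B_ku_{k-1}=zv_{k-1},\qquad B_ku_{k+1}=v_{k+1}-(z-1)(u_k^Tu_{k+1})v_k.$$

Equations (18) and (19) give $\|h_k(z)\|\le4\sum_{j<k}\tau_j+2\tau_k$ at every point of the circle. This proves the lemma. ∎

### A.4 Proof of Theorem 1

Lemmas 7 and 8, together with (14), give

$$\|h_k\|\lesssim r_0^2/r_k. \tag{20}$$

Let $V$ and $W$ have columns $v_0,\dots,v_{m-1}$ and $h_0,\dots,h_{m-1}$, respectively. The matrix $V^TW$ is symmetric, because it is $V^T\hat HV$ minus a symmetric tridiagonal matrix. Hence

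$$\Delta=WV^T+VW^T-V(V^TW)V^T$$

is symmetric and satisfies $\Delta v_k=h_k$ for $k<m$. By (20) and (14),

$$\|\Delta\|\le3\sum_{k<m}\|h_k\|\lesssim r_0^2/r_m. \tag{21}$$

The symmetric matrix $\tilde H=\hat H-\Delta$ obeys the exact recurrence

$$\tilde Hv_k=b_{k-1}v_{k-1}+a_kv_k+b_kv_{k+1},\qquad k<m.$$

Put $y=\sum_{k=0}^mv_k/r_k$. By (14), $\|y\|\lesssim1/r_m$. By (16), $y^T\tilde Hv_k=0$ for $k<m$.

If $\deg\phi\le m$ and $\phi(0)=1$, then $\phi(\tilde H)v_0-v_0$ lies in $\tilde H\operatorname{span}\{v_0,\dots,v_{m-1}\}$. Therefore $y^T\phi(\tilde H)v_0=1/r_0$, and the Cauchy–Schwarz inequality gives

$$r_m\lesssim r_0\,\|\phi(\tilde H)v_0\|. \tag{22}$$

*Proof of (5).* If $\|\Delta\|\le w$, the spectrum of $\tilde H$ lies in $S_w$, and (22) gives $r_m\lesssim E_m(S_w)r_0$. Otherwise (21) gives $r_m\lesssim r_0^2/w$.

*Proof of (4).* Write a minimiser for $E_m(S)$ as $\phi(\lambda)=\prod_{i=1}^m(1-\mu_i\lambda)$ with $\mu_i\in\mathbb C$. Replacing $\mu_i$ by its nearest point in $[1/K,K]$ does not increase $|1/\lambda-\mu_i|$ for any $\lambda\in S$. We may therefore assume $\mu_i\in[1/K,K]$.

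Set $x_0=v_0$ and $x_i=(I-\mu_i\tilde H)x_{i-1}$, so that $x_i\in\operatorname{span}\{v_0,\dots,v_i\}$. Introduce the weighted norm

$$\Big\|\sum_kc_kv_k\Big\|_*=\sum_k|c_k|\frac{r_0}{r_k}.$$

By (16) and the signs of $a_k$ and $b_k$, we have $\|\tilde Hv_k\|_*=2a_k\|v_k\|_*$ for $k<m$. By (20), $\|\Delta v_k\|\lesssim r_0\|v_k\|_*$. Thus there is $\Lambda_1\lesssim1$ such that, for $1\le i\le m$,

$$\|x_i\|_*\le\Lambda_1^i,\qquad\|\mu_i\Delta x_{i-1}\|\le\Lambda_1^ir_0,\qquad\|I-\mu_i\hat H\|\le\Lambda_1.$$

Iterating $x_i=(I-\mu_i\hat H)x_{i-1}+\mu_i\Delta x_{i-1}$ gives

$$\|\phi(\tilde H)v_0\|\le\|\phi(\hat H)v_0\|+m\Lambda_1^mr_0\le E_m(S)+(2\Lambda_1)^mr_0.$$

Inserting this in (22) proves (4) for the gradient norms $r_k$.

Since $e_k\asymp\gamma_k\asymp r_k$, enlarging $c$ gives both versions of (4) and (5). For (6), take $S$ to be the spectrum of $H$, apply (4) at step $d$, and use $r_m\lesssim r_d$, enlarging $c$ once more. ∎

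### A.5 Proof of Theorem 2

Let $\Lambda$ be the constant of Theorem 1 and put $L=\log(2\Lambda)$. By Lemma 6, all errors and gradient norms in the run are $\lesssim e$. For $e$ small enough, Theorem 1 thus applies to every cycle.

Consider a cycle whose initial error exceeds $\varepsilon$, and write its initial gradient norm as $\gamma=2^{-\ell}$. Choose $j$ with $\delta_j^4\le\gamma<\delta_j^2$. Since $\varepsilon\lesssim\gamma\lesssim e$ and $e$ is small,

$$\varepsilon\le\gamma^{1/2}<\delta_j\le\gamma^{1/4}\le e^{1/5}.$$

Hence $n(\delta_j)$ is a term of $\Phi(e^{1/5},\varepsilon)$.

Suppose that the cycle reaches a step $m\ge4n(\delta_j)$. Then $E_m(S)\le E_m(S_{\delta_j})\le\delta_j^4\le\gamma$. Estimate (5) with $w=\delta_j$ and estimate (4) give, respectively,

$$\gamma_m\le2\Lambda\gamma^{3/2}\le\gamma^{\sqrt2},\qquad\gamma_m\le2^{mL}\gamma^2.$$

If $\sqrt\ell\ge L$, the test (7) is therefore passed by step $4n(\delta_j)$. If $\sqrt\ell<L$, it is passed by step $4n(\delta_j)+\lceil\sqrt\ell\rceil$, because its second threshold is then at least $\gamma$.

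Each cycle multiplies $\ell$ by at least $\sqrt2$. Thus at most two cycles share an index $j$. For the same reason, the extra terms $\lceil\sqrt\ell\rceil$ with $\sqrt\ell<L$ sum to at most an absolute multiple of $L$. This proves (8).

Now let $S$ have $d$ points. By (6), there is $\ell_*=\ell_*(d,K)\ge d^2$ such that every cycle with $\ell\ge\ell_*$ passes the test within $d$ steps. The preceding bounds on cycle lengths show that $\ell_*$ is reached in a number of steps bounded in terms of $d$ and $K$. After that, (7) shows that consecutive cycles satisfy

$$\ell'\ge2\ell\Big(1-\frac d{2\sqrt\ell}\Big).$$

The numbers $d/(2\sqrt\ell)$ start at no more than $1/2$ and shrink by a factor of at least $2^{1/4}$ per cycle. The product of the bracketed factors is therefore bounded below by a positive absolute constant. After $i$ further cycles, $\ell$ is at least a constant multiple of $2^i$, and the error is $\lesssim2^{-\ell}$. This proves (9). ∎

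## Appendix B. Derivation of the Lower Bounds

We connect hard quadratic problems in series. Each becomes visible only after the preceding one has been almost solved. Throughout, $\iota$ denotes the first coordinate vector of the appropriate space.

### B.1 A Single Block

The following is the classical construction of a worst-case quadratic (Greenbaum, 1979).

**Lemma 9** *Let $\Omega\subset(0,\infty)$ be compact and let $0<\theta<E_m(\Omega)$. There is a symmetric tridiagonal matrix $J$ of order $m+1$, with eigenvalues in $\Omega$, such that $\|Jx-\iota\|>\theta$ whenever the last coordinate of $x$ is zero.*

**Proof** The polynomials of degree at most $m$ with $\phi(0)=1$ form an affine space of dimension $m$. Its closed convex subsets $\{|\phi(\lambda)|\le\theta\}$, $\lambda\in\Omega$, have empty intersection. Any $m$ of them with distinct $\lambda$ have compact intersection. By compactness and Helly's theorem, there are $m+1$ distinct points $\lambda_i\in\Omega$ whose sets already have empty intersection.

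Let $L_i$ be the Lagrange basis at these points and put $Z=\sum_i|L_i(0)|$. The polynomial $Z^{-1}\sum_i\operatorname{sign}(L_i(0))L_i$ equals $1$ at zero and has modulus $1/Z$ at each node. Hence $1/Z>\theta$.

With the positive weights $\nu_i=|L_i(0)|/Z$, every admissible $\phi$ satisfies

$$1=\sum_iL_i(0)\phi(\lambda_i)\le Z\Big(\sum_i\nu_i\phi(\lambda_i)^2\Big)^{1/2}.$$

Let $J$ be the Jacobi matrix of the probability measure with these nodes and weights. The inequality says that $\|\phi(J)\iota\|\ge1/Z$. Every $x$ with last coordinate zero equals $\psi(J)\iota$ for some $\psi$ of degree less than $m$. Taking $\phi(\lambda)=1-\lambda\psi(\lambda)$ proves the claim. ∎

### B.2 Connecting the Blocks

**Lemma 10** *There is an absolute constant $c_1\in(0,1]$ with the following property. For $i=1,\dots,Q$, take integers $m_i\ge0$ and numbers $w_i\ge0$, $s_i>0$ and $0<\theta_i<E_{m_i}(S_{w_i})$. Put $\rho_i=s_i\theta_i/(2K)$, and suppose that*

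$$s_1\le\tfrac14,\qquad w_i\le c_1\rho_i,\qquad s_{i+1}\le c_1\rho_i^2. \tag{23}$$

*Then there is a problem in $\mathcal C(S,K)$ of dimension $N=\sum_i(m_i+1)$, with $G\equiv I$ and the regularity stated in Theorem 3, for which $\|\alpha\|\le4Ks_1$. Every span method started at zero has $e_k>\rho_Q$ for all $k<N$.*

**Proof** Since $\theta_i<1$, conditions (23) imply $s_{i+1}\le s_i/2$ and $w_i\le\rho_i\le1/(8K)$.

Take $J_i$ from Lemma 9 with $\Omega=S_{w_i}$. Moving each eigenvalue to a nearest point of $S$ gives a symmetric matrix $A_i$ with spectrum in $S$ and $\|J_i-A_i\|\le w_i$. Put $\alpha_i=s_iJ_i^{-1}\iota$. Then $\|\alpha_i\|\le2Ks_i$, so $\alpha=(\alpha_1,\dots,\alpha_Q)$ has norm at most $4Ks_1$.

Write $x=(x_1,\dots,x_Q)$ and $y_i=x_i-\alpha_i$. Lemma 9 and $\|J_i\|\le2K$ give

$$\|y_i\|>\rho_i\quad\text{whenever the last coordinate of }x_i\text{ is zero}. \tag{24}$$

Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. With $\chi_i=\chi(\|y_i\|/\rho_i)$, define

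$$\begin{aligned}
\mathcal F(x)={}&\frac12\sum_{i}x_i^TJ_ix_i-s_1\iota^Tx_1\\
&-\frac12\sum_i\chi_i\,y_i^T(J_i-A_i)y_i-\sum_{i<Q}s_{i+1}\,\chi_i\,\chi\Big(\frac{|\iota^Tx_{i+1}|}{\rho_i}\Big)\,\iota^Tx_{i+1}.
\end{aligned}$$

*Regularity.* Consider the two terms with index $i$ on the second line. By rescaling their variables by $\rho_i$, their derivatives of order $l\in\{2,3\}$ have operator norms at most $C_0w_i\rho_i^{2-l}$ and $C_0s_{i+1}\rho_i^{1-l}$, respectively. Here $C_0\ge1$ depends only on $\chi$. By (23), both bounds are at most $C_0c_1\rho_i^{3-l}$.

Split the second line into three families: the terms of its first sum, and the odd and even terms of its second sum. Within a family, the terms depend on disjoint sets of variables. A second or third derivative of the family's sum therefore has norm at most the largest individual norm.

Take $c_1=1/(3C_0)$. The Hessian of $\mathcal F$ is then $1$-Lipschitz and lies within $1/(8K)$ of $\bigoplus_iJ_i$ everywhere. Its eigenvalues thus lie in $[1/(2K),2K]$.

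*The minimum.* We have $|\iota^T\alpha_{i+1}|\le2K\rho_i^2\le\rho_i/4$, so all cut-offs equal one near $\alpha$. In that neighbourhood,

$$\mathcal F(x)=\text{constant}+\frac12\sum_iy_i^TA_iy_i.$$

Hence $\alpha$ is the minimum, $H=\bigoplus_iA_i$, and the problem belongs to $\mathcal C(S,K)$.

*One coordinate per step.* Suppose that $x$ is supported on the first $k<N$ coordinates, and let block $i$ contain coordinate $k+1$. By (24), every $\chi_l$ with $l\ge i$ vanishes near $x$. Apart from the tridiagonal quadratic, the remaining terms involve only earlier blocks and the first coordinate of block $i$. Thus $\nabla\mathcal F(x)$ is supported on the first $k+1$ coordinates.

By induction, the iterate $\xi_k$ of a span method is supported on the first $k$ coordinates. For $k<N$, applying (24) to the last block gives $e_k>\rho_Q$. ∎

### B.3 Proof of Theorem 3

If no $\delta_j$ lies in $[\varepsilon,e^3]$, then (10) is trivial. Otherwise let $w_1>\dots>w_Q$ be every second such number, beginning with the largest. Then $w_{i+1}=w_i^4$. Choose

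$$m_i=\lceil n(w_i)/3\rceil-1,\qquad\theta_i=w_i^{1/3},\qquad s_i=w_i^{1/2}.$$

Since $3m_i<n(w_i)$, we have $E_{m_i}(S_{w_i})^3\ge E_{3m_i}(S_{w_i})>w_i$. Thus $\theta_i$ is admissible.

Also $\rho_i=w_i^{5/6}/(2K)$ and $s_{i+1}=w_i^2$, so (23) holds when $e\le K^{-c}$. The initial error is at most $4Ke^{3/2}\le e$, and $\rho_Q\ge w_Q\ge\varepsilon$. Lemma 10 and $n(w_i^2)\le2n(w_i)$ give

$$T(\varepsilon)\ge\frac13\sum_in(w_i)\ge\frac19\sum_i\big(n(w_i)+n(w_i^2)\big)\ge\frac19\Phi(e^3,\varepsilon).$$

If $S$ has $d$ points, choose instead

$$w_i=0,\qquad m_i=d-1,\qquad\theta_i=\theta=\tfrac12E_{d-1}(S),\qquad s_1=\frac e{4K},\qquad s_{i+1}=c_1\rho_i^2.$$

With $a=c_1\theta/(2K)$, we have $a\rho_i=(a\rho_1)^{2^{i-1}}$. For $\varepsilon\le\rho_1$, the largest $Q$ with $\rho_Q\ge\varepsilon$ therefore satisfies $Q\ge\log\log(1/\varepsilon)-C(S,K,e)$. Lemma 10 gives $T(\varepsilon)\ge dQ$. The range $\varepsilon>\rho_1$ is covered by enlarging the constant. This proves (11). ∎

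## Appendix C. Convergence to Non-Isolated Minima

We prove Theorem 4 by recovering Lemmas 6 and 7. Number the iterates from the restart under consideration. Put $R=\sup_ke_k$ and redefine $\eta=5K^3R$. This bounds the left-hand sides of (3) on the ball of radius $5K^2R$ about $\alpha$. Let $\Pi$ be the orthogonal projection onto $\ker H$.

*Gradients are almost orthogonal to the kernel.* We use the standard gradient flow argument (see Karimi et al., 2016). By (12), the quantity $\sqrt{\mathcal F-\mathcal F(\alpha)}$ decreases along the negative gradient flow at rate at least $1/(2\sqrt K)$ per unit length. The flow from $\xi_k$ therefore has length at most $2Kr_k\le4K^2R$. It stays in the ball and converges to a critical point $\xi'$.

Integrating the Hessian along the segment from $\xi'$ to $\xi_k$, and using $\Pi H=0$, gives

$$\|\Pi g_k\|\le2K\eta r_k. \tag{25}$$

The bound $\|p_k\|\ge r_k/2$ did not use convexity. Hence $\|\Pi\tilde g_k\|\le6K\eta\|p_k\|$.

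*Search directions have the same property.* Put $\sigma_0=1/(1600K^4)$. We prove by induction that

$$\|p_k\|\le20K^2r_k,\qquad\|\Pi p_k\|\le\frac{6K\eta}{\sigma_0}\|p_k\|. \tag{26}$$

Both inequalities hold at $k=0$. Assume that they hold at $k$. For small $R$ we have $\|\Pi p_k\|\le\|p_k\|/2$, so along the step

$$p_k^T\nabla^2\mathcal F\,p_k\ge\Big(\frac3{4K}-\eta\Big)\|p_k\|^2\ge\frac{\|p_k\|^2}{2K}.$$

This is the only lower curvature bound used in (15). The first inequality of (26) therefore holds at $k+1$.

Since $g_{k+1}$ is orthogonal to $p_k$ and $\eta$ is small,

$$r_{k+1}^2+\beta_{k+1}^2\|p_k\|^2=\|p_{k+1}+\tilde g_{k+1}-g_{k+1}\|^2\le\|p_{k+1}\|^2+\tfrac12r_{k+1}^2.$$

Together with $r_{k+1}\ge\|p_{k+1}\|/(20K^2)$, this gives $|\beta_{k+1}|\,\|p_k\|\le(1-\sigma_0)\|p_{k+1}\|$. Consequently

$$\frac{\|\Pi p_{k+1}\|}{\|p_{k+1}\|}\le6K\eta+(1-\sigma_0)\frac{6K\eta}{\sigma_0}=\frac{6K\eta}{\sigma_0},$$

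which completes the induction.

*Reduction to Appendix A.* The inequality

$$\mathcal F(\alpha)\le\mathcal F\Big(\xi_k-\frac{g_k}{2K}\Big)\le\mathcal F(\xi_k)-\frac{r_k^2}{4K}$$

and (12) give $\mathcal F(\xi_k)-\mathcal F(\alpha)\asymp r_k^2$. The proof of Lemma 6 now yields the bounds on $t_k$ and $\beta_k$ and the geometric decay of $r_k$. Because the run converges to $\alpha$,

$$\frac{r_k}{2K}\le e_k\le\sum_{j\ge k}t_j\|p_j\|\lesssim r_k.$$

Thus all of Lemma 6 holds, and $\eta\lesssim r_0$. The proof of Lemma 7 then applies unchanged.

Finally, fix $\lambda\in S$ and replace $H$ by $H+\lambda\Pi$ in the definition of $f_k$. By (25), this changes $f_k$ by $O(\eta)$, so Lemma 7 remains true. The new matrix has its spectrum in $S$. Sections A.3–A.5 therefore apply to it, which proves Theorem 4. ∎
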